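# Sharp conditions on the smoothing parameter and the damping for inertial dynamics with Moreau smoothing in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Bian proved that the inertial dynamic algorithm with damping $\alpha/t$ and a decreasing smoothing parameter $\mu(t)$ has the rate $O(t^{-2})$ for $\alpha\ge3$, and converges weakly for $\alpha>3$, provided that $\int^\infty t\mu(t)\,dt<\infty$. We determine how far this hypothesis can be relaxed when $\alpha\geq3$ and the smoothing function is the Moreau envelope of a Lipschitz convex function with a minimizer. First, no weaker upper bound on $\mu$ suffices. Below every decreasing parameter that violates the hypothesis there is another one for which a trajectory in $\ell^2$ is unbounded and the rate $O(t^{-2})$ fails. Second, for $0<p\le2$, weak convergence holds for all Hilbert spaces, all such objectives and all decreasing $\mu(t)\sim t^{-p}$ if and only if $\alpha>3+\frac{3p}{2}$. For $p=2$ the critical damping is therefore $6$, and for $3\le\alpha<6$ the worst-case rate is exactly $t^{-2}\log t$. For $3<\alpha<6$ and a suitable $\mu(t)\sim t^{-2}$, the rate $o(t^{-2})$ already fails on the real line.

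## 1 Introduction

Consider the problem $\min_{x\in\mathcal H}f(x)$, where $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to\mathbb R$ is convex, is Lipschitz continuous and attains its minimum. We call such an $f$ an *objective*. Its Moreau envelope is $f_\mu(x)=\min_y\{f(y)+\frac1{2\mu}\|x-y\|^2\}$. We study the dynamic algorithm
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla f_{\mu(t)}(x(t))=0,\qquad t\ge t_0>0.\tag{1}$$
Throughout, $\alpha\ge3$ and $\mu$ is a *schedule*, that is, a positive nonincreasing $C^1$ function tending to $0$. We write $\xi(t)=\operatorname{prox}_{\mu(t)f}(x(t))$. Since $f(\xi(t))\le f(x(t))$, lower bounds on $f(\xi(t))$ also apply to $f(x(t))$.

### 1.1 Related dynamic algorithms

For a smooth convex function and no smoothing, Su, Boyd and Candès [14] proved the rate $O(t^{-2})$ for $\alpha\ge3$. For $\alpha>3$, trajectories converge weakly [4] and the rate is $o(t^{-2})$ [11]. For $\alpha<3$ the rate is $O(t^{-2\alpha/3})$ [2, 5]. Jang and Ryu [9] proved convergence of trajectories in $\mathbb R^n$ at $\alpha=3$, and Morteza [12] constructed unbounded trajectories for every $0<\alpha<3$. Thus the critical damping for a fixed potential is $3$.

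Attouch and Cabot [3] studied (1) with a nondecreasing parameter. The same monotonicity is assumed in the extension by Boţ and Karapetyants [7].

### 1.2 Smoothing methods

Qu and Bian [13] let the parameter decrease to zero and allowed a general class of smoothing functions. They assumed
$$\int_{t_0}^\infty t\mu(t)\,dt<\infty.\tag{$H_1$}$$
Under this hypothesis they obtained $f(x(t))-\min f=O(t^{-2})$ for $\alpha\ge3$, and the rate $o(t^{-2})$ together with weak convergence for $\alpha>3$. Adly, Maulén and Vilches [1] recently extended these conclusions to penalty smoothings with only locally Lipschitz gradients, again under $(H_1)$.

A general smoothing function moves the minimizers, so a hypothesis like $(H_1)$ is natural. The Moreau envelope changes neither the minimizers nor the minimum. Moreover, $(H_1)$ is not needed in (1) for the powers $\mu(t)=t^{-p}$ (Remark 3.1). One might therefore expect every schedule to work. We show that this is false.

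- For every $\alpha\ge3$, $(H_1)$ is the weakest upper bound on the schedule that guarantees bounded trajectories, or the rate $O(t^{-2})$, in all Hilbert spaces (Theorem 4.1).
- Let $0<p\le2$. Weak convergence and the estimate $f(\xi(t))-\min f=O(t^{-2})$ are guaranteed in all Hilbert spaces for all schedules $\mu\sim t^{-p}$ exactly when $\alpha>3+\frac{3p}2$. Below this threshold, the worst-case decay exponent of $f(\xi(t))-\min f$ is $\max\{p,\frac{2\alpha}3-p\}$ (Theorems 3.1–3.3 and 4.2).
- Every schedule gives $f(x(t))-\min f=O(t^{-1})$. In $\ell^2$ the exponent $1$ cannot be increased, however large $\alpha$ is (Theorems 3.1 and 4.3).

The examples lower $\mu$ at turning points of the motion. This is the classical way of pumping a swing, familiar from work on the Armellini–Tonelli–Sansone theorem for $\ddot x+a(t)x=0$ (see [8]). The exponent $2\alpha/3$ of a bouncing motion appears in [2]. Smoothed maxima of affine functions that activate new coordinates are a standard device for lower bounds; see [10] for a recent use. The new ingredients here are an estimate that limits the energy any trajectory can gain (Lemma 3.1), and a construction that attains this limit (Proposition 4.1).

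Section 2 contains preliminaries. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives an example on the real line.

## 2 Preliminaries

We write $[y]_+=\max\{y,0\}$ and $M_\mu(t)=\int_{t_0}^ts\mu(s)\,ds$. The notation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ lies between two positive constants. The positive constants $c,C$ may change from line to line. We set
$$\mathcal Dy=\ddot y+\frac\alpha t\dot y=t^{-\alpha}\frac d{dt}(t^\alpha\dot y).$$

### 2.1 Smooth approximation

Let $f$ be an objective with Lipschitz constant $L$, and put $\kappa=L^2/2$. The following facts are standard. The function $f_\mu$ is convex, its gradient is $\mu^{-1}$-Lipschitz and continuous in $\mu$, and
$$u=\nabla f_\mu(x)\iff u\in\partial f(x-\mu u).\tag{2}$$
For this $u$ we have $\|u\|\le L$, $\operatorname{prox}_{\mu f}(x)=x-\mu u$, and
$$f_\mu(x)=f(x-\mu u)+\tfrac\mu2\|u\|^2,\qquad \partial_\mu f_\mu(x)=-\tfrac12\|u\|^2,\qquad 0\le f-f_\mu\le\kappa\mu .$$
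Hence $f_\mu$ is a smoothing function in the sense of [13, Definition 2.1]. By the Cauchy–Lipschitz theorem, Cauchy data at any time determine a unique trajectory of (1) on $[t_0,\infty)$.

### 2.2 Preliminary results

We use two known lemmas; see [4] or [13, Lemmas 2.1 and 2.3].

**Lemma 2.1** (Opial). *Let $\emptyset\ne S\subset\mathcal H$. Suppose that $\lim_{t\to\infty}\|x(t)-z\|$ exists for each $z\in S$, and that all weak sequential cluster points of $x(t)$ lie in $S$. Then $x(t)$ converges weakly to a point of $S$.*

**Lemma 2.2.** *If $h\ge0$ is $C^2$ and $t\,\mathcal Dh$ is bounded above by a nonnegative integrable function, then $\lim_{t\to\infty}h(t)$ exists.*

Along a trajectory put $u=\nabla f_{\mu}(x)$, $q=-\dot\mu/\mu\ge0$, and
$$K=\tfrac12\|\dot x\|^2,\qquad P=f(\xi)-\min f,\qquad U=\tfrac\mu2\|u\|^2,\qquad W=K+P+U.$$
Then
$$\dot W=-\frac{2\alpha}tK+qU,\qquad f(x)-\min f\le P+\min\{U+\kappa\mu,\ L\sqrt{2\mu U}\}.\tag{3}$$
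For $z\in\mathcal H$ let $h=\frac12\|x-z\|^2$. By (2), $\langle u,x-z\rangle\ge2U+f(\xi)-f(z)$. Therefore
$$\mathcal Dh=2K-\langle u,x-z\rangle\le3K-U-W+f(z)-\min f.\tag{4}$$

The next energy function is adapted from [5].

**Lemma 2.3.** *Let $z\in\operatorname{argmin}f$, $0<r\le2$ and $0<\lambda\le2\alpha/3$. Define*
$$\mathcal E=t^rW+\lambda t^{r-1}\dot h+\lambda(\alpha+1-r)t^{r-2}h.$$
*Then $\mathcal E\ge t^r(P+U)+\frac12t^{r-2}\|\lambda(x-z)+t\dot x\|^2$, and*
$$\dot{\mathcal E}\le-t^{r-1}\big[(\lambda-r)W+(2\alpha-3\lambda)K+\lambda U\big]+t^rqU.\tag{5}$$

*Proof.* For the first claim, expand the square and use $\lambda\le\alpha-1\le\alpha+1-r$. For the second, differentiate:
$$\dot{\mathcal E}=rt^{r-1}W+t^r\dot W+\lambda t^{r-1}\mathcal Dh+\lambda(\alpha+1-r)(r-2)t^{r-3}h .$$
The last term is nonpositive, so (3) and (4) give (5). ∎

### 2.3 Three elementary motions

In this subsection, constants and the meaning of "large" depend only on $\alpha$. A scalar motion is *free* if $\mathcal Dy=0$. If its speed at time $s$ is $v$, then by time $t$ it covers the distance
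$$\frac{sv}{\alpha-1}\big(1-(s/t)^{\alpha-1}\big).\tag{6}$$

We first consider a flight under a constant force. For $\Lambda>1$ let $Y=Y_\Lambda$ solve $\mathcal DY=-1$ with $Y(1)=Y(\Lambda)=0$. Put
$$\sigma(\Lambda)=-\dot Y(\Lambda)/\dot Y(1),\qquad\varphi(\delta)=\log\sigma(e^\delta).$$

**Lemma 2.4.** *We have $Y>0$ on $(1,\Lambda)$, and there is $\sigma_0>0$ such that*
$$\sigma_0\le\Lambda\sigma(\Lambda)\le1,\qquad-\dot Y(\Lambda)\ge c(\Lambda-1),\qquad\dot Y(1)\le C\Lambda^2 .$$
*If $\Lambda\ge4$, then $Y(\Lambda/2)\ge c\Lambda^2$. The function $\varphi$ is Lipschitz on $(0,\infty)$, and*
$$\varphi(\delta)=-\frac\alpha3\delta+\frac{\alpha(\alpha^2-9)}{405}\delta^3+O(\delta^5)\qquad(\delta\to0).\tag{7}$$

*Proof.* Integration gives
$$\dot Y(t)=\frac{\beta t^{-\alpha}-t}{\alpha+1},\qquad\beta=\frac{(\alpha-1)(\Lambda^2-1)}{2(1-\Lambda^{1-\alpha})}.$$
Thus $Y$ is strictly concave and positive on $(1,\Lambda)$, and $\dot Y(1)\le C\Lambda^2$. The derivative of $t^2Y+\frac12((\alpha-1)Y+t\dot Y)^2$ is $(3-\alpha)tY\le0$, so $\Lambda\sigma(\Lambda)\le1$.

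As $\Lambda\to\infty$, the positive continuous functions $\Lambda\sigma(\Lambda)$, $-\dot Y(\Lambda)/(\Lambda-1)$ and $Y(\Lambda/2)/\Lambda^2$ tend to $\frac2{\alpha-1}$, $\frac1{\alpha+1}$ and $\frac3{8(\alpha+1)}$. As $\Lambda\to1$, the first two tend to $1$ and $\frac12$. This proves the lower bounds.

Let $\Lambda=e^\delta$, $n=\frac{\alpha-1}2$, $A=(n+1)\delta$ and $B=\log\frac{\sinh n\delta}{n\sinh\delta}$. Then $\beta=e^{A-B}$ and
$$\varphi(\delta)=\delta-A+\log\frac{\sinh((A+B)/2)}{\sinh((A-B)/2)} .$$
This function is analytic at $0$ and its derivative tends to $-1$ at infinity, so it is Lipschitz. From $\log\frac{\sinh y}y=\frac{y^2}6-\frac{y^4}{180}+O(y^6)$ we get
$$\gamma:=\frac BA=\frac{n-1}6\delta-\frac{(n-1)(n^2+1)}{180}\delta^3+O(\delta^5),$$
$$\varphi(\delta)=\delta-A+2\gamma+\tfrac23\gamma^3+\tfrac16A^2\gamma+O(\delta^5).$$
Substitution gives (7). ∎

A *ramp* with slope $\varepsilon$ and threshold $\theta$ is the function $\varepsilon[y-\theta]_+$. For a ramp, (1) becomes
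$$\mathcal Dy=-\min\{\varepsilon,[y-\theta]_+/\mu\}.\tag{8}$$

**Lemma 2.5.** *Let $\mu\le1$ be a schedule, let $S\ge t_0+1$ be large, and let $S'\ge S+\sqrt S$. Prescribe $y(S-1)=y_0$ and $\dot y(S-1)=v>0$. Then there are $0<\varepsilon\le Cv/(S'-S)$ and $\theta\in[y_0,y_0+v]$ for which the solution of (8) has the following properties.*

*(i) We have $y>\theta$ exactly on an interval $(s,s')$ with $s\in[S-1,S]$ and $s'\in[S',S'+1]$. Moreover, $\dot y(s')=-(1+O(1/S))\,\sigma(S'/S)\,v$.*

*(ii) The numbers $\theta$, $s'$ and $\dot y(s')$ depend continuously on $S'$.*

*(iii) If $S'\ge4S$, then $\varepsilon\,(y(t)-\varepsilon\mu(t)-\theta)\ge c(Sv/t)^2$ at $t=S'/2$.*

*Proof.* Since $\mu\le1$, the function $Z(t)=1+S^2Y_{S'/S}(t/S)$ solves $\mathcal DZ=-\min\{1,[Z]_+/\mu\}$ on $[S,S']$. Continue it as a solution in both directions. By Lemma 2.4, the speeds $V=\dot Z(S)$ and $V'=-\dot Z(S')$ satisfy
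$$V\ge V'=\sigma(S'/S)V\ge c(S'-S)\ge c\sqrt S.$$
Since $t^\alpha\dot Z$ is nonincreasing, $Z$ has simple zeros $s\in[S-1/V,S]$ and $s'\in[S',S'+2/V']$. It is negative and free outside $[s,s']$. The force has size at most $1$ on $[s,S]$ and on $[S',s']$. Hence
$$\dot Z(S-1)=(1+O(1/S))V,\qquad\dot Z(s')=-(1+O(1/S))V'.$$

Take $\varepsilon=v/\dot Z(S-1)$, $\theta=y_0-\varepsilon Z(S-1)$ and $y=\theta+\varepsilon Z$. This gives (i), and continuous dependence on the Cauchy data at $S$ gives (ii). For (iii), Lemma 2.4 yields $\varepsilon\ge cvS/S'^2$, and $y-\varepsilon\mu-\theta\ge\varepsilon(Z-1)\ge c\varepsilon S'^2$ at $t=S'/2$. ∎

The last motion is a short contact with a half-space.

**Lemma 2.6.** *Let $\mu\le1$ be a schedule and let $s\geq t_0$ be large. Let $R$ solve $\mathcal DR=-R/\mu$ with $R(s)=0$ and $\dot R(s)=1$.*

*(i) The next zero of $R$ satisfies $s'\le s+4\sqrt{\mu(s)}$, and $R\le\sqrt{\mu(s)}$ on $[s,s']$. With $\chi=-\dot R(s')$ and $\tau=(s/s')^\alpha$, we have $\tau^2\le\chi^2\le\mu(s)/\mu(s')$.*

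*(ii) Suppose that $\mu(s)/\mu(s')=1+O(1/s)$. Let $\mathbf e,\mathbf e'$ be orthonormal, let $v>0$, and put*
$$\mathbf n=-\frac{\sqrt\tau\,\mathbf e+\sqrt\chi\,\mathbf e'}{\sqrt{\tau+\chi}}.$$
*Let $X$ solve $\mathcal DX=-\mu^{-1}[\langle\mathbf n,X\rangle]_+\mathbf n$ with $X(s)=0$ and $\dot X(s)=-v\mathbf e$. Then $\tau,\chi=1+O(1/s)$ and $\dot X(s')=v\sqrt{\tau\chi}\,\mathbf e'$. On $[s,s']$,*
$$\langle\mathbf n,X\rangle=v\sqrt{\tfrac\tau{\tau+\chi}}\,R,\qquad\|X\|\le Cv\sqrt{\mu(s)}.$$

*Proof.* The function $y=t^{\alpha/2}R$ solves $\ddot y+\big(\frac1\mu-\frac{\alpha(\alpha-2)}{4t^2}\big)y=0$. Sturm's comparison theorem gives the bound on $s'$. The function $\mu\dot R^2+R^2$ is nonincreasing and $t^{2\alpha}(\dot R^2+R^2/\mu)$ is nondecreasing. This proves (i).

In (ii), the component of $X$ along $\mathbf n$ is the stated multiple of $R$, and the orthogonal component is free. Hence $\|\dot X\|\le Cv$ on $[s,s']$, and
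$$\dot X(s')=-\tau v\,\mathbf e-(\tau+\chi)\,v\sqrt{\tfrac\tau{\tau+\chi}}\;\mathbf n=v\sqrt{\tau\chi}\,\mathbf e'.\qquad∎$$

We call the linear form $\langle\mathbf n,\cdot\rangle$ in (ii) a *mirror from $\mathbf e$ to $\mathbf e'$*. It stops the motion along $\mathbf e$ and passes almost all of the speed to $\mathbf e'$.

## 3 Convergence of dynamic algorithm (1)

In this section $f$ is any objective and $x$ is any trajectory of (1).

### 3.1 Convergence rate for arbitrary schedules

The bounds involving $M_\mu$ below are the quantitative form of the argument in [13].

**Theorem 3.1.** *For every schedule,*
$$f(x(t))-\min f=O\Big(\min\Big\{\frac1t,\frac{1+M_\mu(t)}{t^2}\Big\}\Big),\qquad\|x(t)\|^2=O(1+M_\mu(t)).$$

*Proof.* Take $r=\lambda=2$ in Lemma 2.3. Then
$$\dot{\mathcal E}\le t^2qU\le\min\{-\kappa t^2\dot\mu,\ q\mathcal E\}.$$
Integrating the first bound by parts gives $\mathcal E+\kappa t^2\mu\le C+2\kappa M_\mu$. By (3), the objective gap is $O((1+M_\mu)/t^2)$. Integrating $\|\frac d{dt}(t^2(x-z))\|\le t\sqrt{2\mathcal E}$ gives the bound on $\|x\|$.

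The second bound shows that $\mu\mathcal E\le C$. Let $t$ be large. If $\mu(t)\ge1/t$, then $\mathcal E(t)\le Ct$. Otherwise choose $s<t$ with $\mu(s)=1/t$. Then $\mathcal E(t)\le\mathcal E(s)+\kappa t^2\mu(s)\le Ct$. In both cases (3) gives
$$f(x)-\min f\le\frac{\mathcal E}{t^2}+\frac{L\sqrt{2\mu\mathcal E}}t=O(1/t).\qquad∎$$

### 3.2 Convergence rate when $\mu\sim t^{-p}$

The relation $\mu\sim t^{-p}$ gives no pointwise bound on $q$, so $q$ may concentrate at the peaks of $U$. The next lemma says that each peak is followed by a period in which the average kinetic energy is at least a third of the peak, up to a small error.

In this subsection $C$ depends only on $\alpha$ and $p$. By (3), $|\dot W|\le(2\alpha/t+q)W$. Fix $\delta\in(0,1)$. Gronwall's inequality and $\mu\sim t^{-p}$ give, for large $s$,
$$W(t)\asymp W(s)\ \text{ on }[s,2s],\qquad|W(t)-W(s)|\le C\delta W(s)\ \text{ on }[s,(1+\delta)s].\tag{9}$$

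**Lemma 3.1.** *Let $\mu\sim t^{-p}$ with $p>0$, and let $\delta\in(0,1)$. For all large $s$,*
$$U(s)\le\frac2{\delta^2s^2}\int_s^{(1+\delta)s}\big((1+\delta)s-t\big)\big(3K(t)+C\delta W(t)\big)\,dt .$$

*Proof.* Use (4) with $z=\xi(s)$. Then $h(s)\le\mu(s)W(s)$ and $|\dot h(s)|\le\sqrt{\mu(s)}\,W(s)$.

On $[s,(1+\delta)s]$, (9) gives $\|\dot x\|\le C\sqrt{W(s)}$. For large $s$ it follows that $\|x-z\|\le C\delta s\sqrt{W(s)}$, and so $|\alpha\dot h/t|\le C\delta W(s)$. Also $f(z)-\min f=P(s)\le W(s)-U(s)$. Hence (4) and (9) yield
$$\ddot h(t)\le3K(t)-U(s)+C\delta W(s).$$
Insert this in Taylor's formula
$$0\le h((1+\delta)s)=h(s)+\delta s\,\dot h(s)+\int_s^{(1+\delta)s}\big((1+\delta)s-t\big)\ddot h(t)\,dt$$
and divide by $\delta^2s^2/2$. For large $s$, the first two terms contribute at most $\delta W(s)$. Finally, $W(s)\le CW(t)$ by (9). ∎

**Theorem 3.2.** *Let $\mu\sim t^{-p}$ with $p>0$. If $0<r\le2$ and $r<\frac{2\alpha}3-p$, then*
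$$\int_{t_0}^\infty t^{r-1}W(t)\,dt<\infty,\qquad f(\xi(t))-\min f\le W(t)=o(t^{-r}).$$

*Proof.* Fix $\delta\in(0,1)$ and a large $T$. Lemma 3.1 and Fubini's theorem give
$$\int_T^ts^rqU\,ds\le\int_T^{(1+\delta)t}k(\tau)(3K+C\delta W)\,d\tau,$$
where
$$k(\tau)=\frac{2\tau^{r-1}}{\delta^2}\int_{1/(1+\delta)}^1y^{r-2}\big((1+\delta)y-1\big)\,\tau q(\tau y)\,dy .$$
The measure $\tau q(\tau y)\,dy$ gives $[y,1]$ the mass $\log(\mu(\tau y)/\mu(\tau))$, which tends to $-p\log y$. So these measures converge weakly to $p\,dy/y$, and
$$\lim_{\tau\to\infty}\tau^{1-r}k(\tau)=\frac{2p}{\delta^2}\int_{1/(1+\delta)}^1y^{r-3}\big((1+\delta)y-1\big)\,dy\le p(1+\delta)^2 .$$
After increasing $T$, we have $k(\tau)\le p(1+4\delta)\tau^{r-1}$ for $\tau\ge T$.

By (9),
$$t^rW(t)\le C\int_{t/2}^t\tau^{r-1}W\,d\tau,\tag{10}$$
and the integral over $[t,(1+\delta)t]$ above is at most $C\delta t^rW(t)$. Therefore, for $t\ge2T$,
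$$\int_T^ts^rqU\,ds\le\int_T^t\tau^{r-1}(3pK+C\delta W)\,d\tau .$$
Now take $\lambda=\frac{2\alpha}3-p>r$ in (5). Since $2\alpha-3\lambda=3p$, the kinetic terms cancel:
$$\mathcal E(t)+(\lambda-r-C\delta)\int_T^t\tau^{r-1}W\,d\tau\le\mathcal E(T).$$
Choosing $\delta$ small proves integrability, and (10) gives the rate. ∎

### 3.3 Weak convergence of trajectories

**Theorem 3.3.** *Let $\mu\sim t^{-p}$ with $p>0$, and let $\alpha>3+\frac{3p}2$. Then $x(t)$ converges weakly to a minimizer, and $f(\xi(t))-\min f=o(t^{-2})$. If $p=2$, then also $f(x(t))-\min f=o(t^{-2})$.*

*Proof.* Theorem 3.2 applies with $r=2$, and with (3) it gives the rates. For every minimizer $z$, (4) gives $t\,\mathcal Dh\le2tK$, which is integrable. So $\|x(t)-z\|$ converges by Lemma 2.2. By Theorem 3.1 and weak lower semicontinuity, weak cluster points are minimizers. Lemma 2.1 concludes the proof. ∎

**Remark 3.1.** Suppose that $\mu(t)=t^{-p}$ exactly, with $0<p\le2$. Then $tq=p$, and (5) with $r=2$ and $\lambda=2\alpha/3$ gives $\dot{\mathcal E}\le-(\lambda-2)tW$. The conclusions of Theorem 3.3 then hold for every $\alpha>3$. A similar cancellation is used for discrete variable smoothing in [6]. So the threshold $3+\frac{3p}2$ is caused entirely by relative perturbations of the schedule that tend to zero.

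## 4 Lower bounds for dynamic algorithm (1)

A *divergent example* consists of a $2$-Lipschitz objective $f$ on $\ell^2$ with $\min f=0$, a strictly decreasing schedule $\mu$, and a trajectory of (1) such that
$$\|x(t)\|\to\infty,\qquad\limsup_{t\to\infty}t^2f(\xi(t))=\infty .$$

### 4.1 Construction of trajectories

The trajectory is built in stages, and stage $k$ takes place near a time $T_k$. It receives a coordinate that was launched up a ramp at an earlier stage $\pi(k)$, with squared speed $w_k$, and has fallen back. Lowering $\mu$ from $m_k$ to $m_k'$ multiplies the kinetic energy by about $m_k/m_k'$. Part of this energy feeds a later stage. The rest produces a permanent displacement in a new direction.

Formally, the data are:

- times $T_0<T_1<\cdots$;
- levels $\frac12\ge m_1>m_1'>m_2>m_2'>\cdots$ tending to $0$;
- numbers $w_k>0$ and $\pi(k)\in\{0,\dots,k-1\}$ for $k\ge1$, such that each $k\ge1$ equals $\pi(l)$ for at most one $l$.

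Put $w_k^+=w_l$ if $\pi(l)=k$, and $w_k^+=0$ if there is no such $l$. Define
$$\hat w_k=\frac{m_k}{m_k'}\,\sigma\Big(\frac{T_k}{T_{\pi(k)}}\Big)^2w_k,\qquad D(t)=\sum_{k\ge1,\ 6T_k\le t}T_k^2(\hat w_k-w_k^+).$$

**Proposition 4.1.** *There are $T_*,c>0$, depending only on $\alpha$, with the following property. Suppose that $T_0\ge\max\{T_*,t_0+1\}$, that $D(t)\to\infty$, and that*

- *(A1) $T_{k+1}\ge T_k+T_k^{3/4}$ for $k\ge0$;*
- *(A2) $\hat w_k\le m_k'/2$ for $k\ge1$, and $\sum_{\pi(k)=0}w_k\le1$;*
- *(A3) $\hat w_k-w_k^+\ge T_{\pi(k)}^{-1/5}\hat w_k$ for $k\ge1$.*

*Let $\Theta$ be an unbounded set of times. Then there is a divergent example with*
$$\mu(t_0)\le2m_1,\qquad\mu(T_k)=m_k,\qquad\mu(2T_k)\le2m_{k+1}\quad(k\ge1).\tag{11}$$
*It satisfies $\|x(t)\|^2\ge cD(t)$ for all $t$, and $t^2f(\xi(t))\ge cD(t)$ along a sequence $t\to\infty$ in $\Theta$.*

*Proof.* All constants depend only on $\alpha$, and $T_*$ is taken large in terms of them.

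**Step 1: the schedule.** Let $I_k=[T_k,T_k+3\sqrt{T_k}]$ and $s_k=T_k+\sqrt{T_k}$. By (A1) the intervals $I_k$ are disjoint. For $k\geq1$, consider the function $R$ of Lemma 2.6 started at $s_k$, with next zero $s_k'$ and exit speed $\chi_k$.

For the moment let $\mu=m_k$ on $I_k$ up to the first maximum of $R$, and $\mu=m_k'$ afterwards. The function $J=\mu\dot R^2+R^2$ is continuous at the jump, because $\dot R=0$ there. On either side it satisfies $-2\alpha J/t\le\dot J\le0$. Hence
$$\chi_k^2=(1+O(1/T_k))\,m_k/m_k'.\tag{12}$$

Now approximate this step function in $L^1(I_k)$ by a $C^1$ function with negative derivative and the same end values. Solutions of the linear equation depend continuously on its coefficient in $L^1$, and $s_k'$ is a simple zero. So a close enough approximation preserves (12). Being monotone, it also satisfies $\mu=(1+O(1/T_k))m_k$ on $[T_k,s_k]$, and $\mu=(1+O(1/T_k))m_k'$ on the part of $I_k$ after $s_k'$.

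Join these pieces into a strictly decreasing schedule with $\mu(t_0)\le2m_1$, and with $\mu\le2m_{k+1}$ one time unit after $I_k$. Then (11) holds.

**Step 2: the trajectory.** Write an orthonormal basis of $\ell^2$ as $\{\mathbf a_k,\mathbf b_k,\mathbf g_k,\mathbf d_k\}_{k\ge1}$, with coordinates $a_k,b_k,g_k,d_k$. Start from
$$x(T_0)=0,\qquad\dot x(T_0)=\sum_{\pi(k)=0}\sqrt{w_k}\,\mathbf a_k.$$
Coordinates move freely unless stated otherwise. Choose $\tau_1<\tau_2<\cdots$ in $\Theta$, tending to infinity, with $D(\tau_i)\ge2D(\tau_{i-1})$.

Let $k\ge1$ and $j=\pi(k)$. By induction, $a_k$ has been launched during $I_j$ with velocity $\sqrt{w_k}$, from a nonnegative position of size $O(\sqrt{w_k})$. Stage $k$ has five parts.

*(a) Flight.* Apply Lemma 2.5 to $a_k$ with $S=T_j+5\sqrt{T_j}$. It gives a ramp with slope $\varepsilon(a_k)$ and threshold $\theta(a_k)\asymp\sqrt{w_kT_j}$. On leaving the ramp, $s'|\dot a_k(s')|\ge cT_j\sqrt{w_k}$ by Lemma 2.4. By (6), $a_k$ then reaches $0$ at a time
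$$\bar s=(1+O(T_j^{-1/2}))S'>S',$$
which depends continuously on $S'$.

For $S'=S+\sqrt S$, (A1) gives $\bar s<T_k$. For $S'=T_k$ we have $\bar s>T_k$. Choose $S'$ so that $\bar s=T_k$. Since $\varphi$ is Lipschitz, the arrival speed $v_k$ satisfies
$$v_k^2=(1+O(T_j^{-1/2}))\,\sigma(T_k/T_j)^2w_k .$$

*(b) First mirror.* At time $T_k$ use a mirror from $\mathbf a_k$ to $(1-T_k^{-1/4})^{1/2}\mathbf b_k+T_k^{-1/8}\mathbf g_k$. After this contact, $a_k$ stays at rest and $g_k$ is free forever.

*(c) Gain of energy.* Put $\theta(b_k)=b_k(s_k)\asymp v_k\sqrt{T_k}$. On $[s_k,s_k']$ let $\mathcal Db_k=-[b_k-\theta(b_k)]_+/\mu$, so that $b_k-\theta(b_k)=\dot b_k(s_k)R$. By (12), $b_k$ returns to $0$ before $T_k+\frac52\sqrt{T_k}$. Its speed $\hat v_k$ at that time satisfies
$$\hat v_k^2=(1+O(T_k^{-1/4}))\frac{m_k}{m_k'}v_k^2=(1+O(T_j^{-1/4}))\,\hat w_k .\tag{13}$$

*(d) Second mirror.* When $b_k$ returns to $0$, use a mirror from $\mathbf b_k$ to $(1-\gamma_k^2)^{1/2}\mathbf a_l+\gamma_k\mathbf d_k$, where $\pi(l)=k$. If there is no such $l$, take $\gamma_k=1$. The outgoing squared speed is $(1+O(T_j^{-1/4}))\hat w_k$ and does not depend on $\gamma_k$. By (A3), we can choose $\gamma_k$ so that $a_l$ is launched with velocity exactly $\sqrt{w_l}$. This continues the induction. Again by (A3), the launch velocity $z_k$ of $d_k$ and the coefficient $\gamma_k$ satisfy
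$$\tfrac12(\hat w_k-w_k^+)\le z_k^2\le1,\qquad\gamma_k\ge T_k^{-1/8}.\tag{14}$$
After this contact, $b_k$ stays at rest.

*(e) Permanent displacement.* Let $\tau_i$ be the first of the chosen times with $\tau_i\ge6T_k$. Apply Lemma 2.5 to $d_k$ with $S=3T_k$ and $S'=2\tau_i$, obtaining $\varepsilon(d_k)$ and $\theta(d_k)$. Put $N_k=T_kz_k/(\alpha-1)$. By (6),
$$\theta(d_k)=(1-3^{1-\alpha}+O(T_k^{-1/2}))N_k.$$
Since $\Lambda\sigma(\Lambda)\le1$, the total distance that $d_k$ travels after leaving the ramp is at most $(3^{1-\alpha}+O(T_k^{-1/2}))N_k$. Hence
$$\min\{d_k(t),\theta(d_k)\}\ge N_k/2\qquad(t\ge3T_k).\tag{15}$$

**Step 3: the objective.** Call the mirrors and the affine functions $b_k-\theta(b_k)$ *walls*. Each wall has a unit gradient and one contact interval, and these intervals are disjoint. Define
$$f(x)=\sup_{\ell\text{ a wall}}[\ell(x)]_++\sum_{y\in\{a_k,d_k:\,k\geq1\}}\varepsilon(y)\,[y-\theta(y)]_+ .$$
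Lemma 2.5 gives $\varepsilon(a_k)^2\le Cw_k/T_{\pi(k)}$ and $\varepsilon(d_k)^2\le C/T_k^2$. By (A2) and (A3), every $w_k$ is at most $1$. By (A1), $T_k^{1/4}\ge T_0^{1/4}+k/8$. Using (A2) for the terms with $\pi(k)=0$, we obtain
$$\sum_y\varepsilon(y)^2\le C\sum_{k\ge0}T_k^{-1}\le1.$$
So $f$ is convex and $2$-Lipschitz, and $f\ge0=f(0)$.

The curve of Step 2 solves $\mathcal Dx=-u$ with
$$u=F\,\nabla\ell+\sum_y\min\{\varepsilon(y),[y-\theta(y)]_+/\mu\}\,\mathbf y .$$
Here $\ell$ is the wall in contact and $F=\ell(x)/\mu$; outside contacts, $F=0$. The function $u$ is continuous with values in $\ell^2$, so $x$ is a $C^2$ curve in $\ell^2$.

**Step 4: the curve solves (1).** Put $\xi=x-\mu u$, with coordinates $\xi_y$. By (2), we must show $u\in\partial f(\xi)$. It suffices to check that each ramp force is a subgradient of its ramp at $\xi$, that $0\le F\le1$, that the wall in contact vanishes at $\xi$, and that all other walls are nonpositive at $\xi$.

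*Ramps.* Suppose that the ramp coordinate $y$ is not involved in a current contact. Then $\xi_y$ is the scalar proximal point of its ramp, so the force is a subgradient there.

During a mirror contact with incoming speed $v$, Lemma 2.6 bounds the component of $x$ in the plane of the mirror by $Cv\sqrt{\mu(s)}$. The same bound holds for the orthogonal projection of this component onto the kernel of the mirror. We compare the coordinates of these two vectors with their thresholds.

- An outgoing coordinate with coefficient $\gamma$ in $\mathbf e'$ is at most $C\gamma v$. Its threshold, if it has one, is at least $c\gamma v\sqrt{T_k}$.
- The incoming coordinate $a_k$ is at most $Cv_k<\theta(a_k)$.
- The incoming coordinate $b_k$ is at most $C\hat v_k\sqrt{m_k'}\le Cv_k<\theta(b_k)$, by (13).

So every coordinate involved is below its threshold at both $x$ and $\xi$. Its ramp force is $0$, which is again a subgradient. This also shows that $\xi_{b_k}\le\theta(b_k)$ at all times, with equality during the contact (c).

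*The wall in contact.* No ramp force acts on its coordinates, so $\ell(\xi)=\ell(x)-\mu F=0$. By Lemma 2.6, up to a factor $1+O(T_0^{-1/4})$, the value of $F^2$ in the contacts (b), (c) and (d) is at most
$$\frac{v_k^2}{m_k},\qquad\frac{v_k^2m_k}{m_k'^2},\qquad\frac{\hat v_k^2}{m_k'},$$
respectively. By (13), each of these is at most $(1+O(T_0^{-1/4}))\hat w_k/m_k'$. Thus (A2) gives $0\le F\le1$.

*Mirrors not in contact.* Let $\underline x$ have coordinates $\min\{y,\theta(y)\}$, with $\theta(g_k)=\infty$. Every mirror has nonpositive coefficients. Hence a mirror contact only increases the coordinates of $\xi$ relative to $x$, and $\xi\ge\underline x$ coordinatewise at all times. For the same reason, $\ell(\xi)\le\ell(\underline x)$ for every mirror $\ell$.

Let $\ell$ be a mirror of stage $k$ with incoming speed $v\in\{v_k,\hat v_k\}$. Before its contact, the incoming coordinate is nonnegative and the outgoing ones vanish, so $\ell(\underline x)\le0$.

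For a time $\frac12\sqrt{T_k}$ after the contact, the incoming coordinate is at rest and the outgoing ones increase below their thresholds. So $\ell(\underline x)$ decreases from $0$.

At all later times, the coordinate of $\underline x$ along $\mathbf g_k$ (first mirror) or $\mathbf d_k$ (second mirror) is at least $c\gamma v\sqrt{T_k}$, where $\gamma\ge T_k^{-1/8}$ is its coefficient in $\mathbf e'$. For $g_k$ this holds by monotonicity. For $d_k$ it holds by monotonicity up to $3T_k$, and by (15) afterwards. The other coordinates of the mirror are at least $-Cv$, because Lemma 2.6 and (13) give
$$a_k\ge-Cv_k,\qquad b_k\ge-C\hat v_k\sqrt{m_k'}\ge-C\min\{v_k,\hat v_k\},\qquad a_l\ge-Cv_l\ge-C\hat v_k .$$
Therefore $\ell(\underline x)\le Cv-cvT_k^{1/4}\le0$.

Thus $x$ solves (1) on $[T_0,\infty)$. We extend it backwards to $t_0$.

**Step 5: the lower bounds.** By (14) and (15), $\|x(t)\|^2\ge cD(t)$. By Lemma 2.5(iii), each $k$ with $\tau_{i-1}<6T_k\le\tau_i$ contributes at least $cT_k^2z_k^2/\tau_i^2$ to $f(\xi(\tau_i))$. Hence
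$$\tau_i^2f(\xi(\tau_i))\ge c\,(D(\tau_i)-D(\tau_{i-1}))\ge\tfrac c2D(\tau_i).\qquad∎$$

### 4.2 Optimality of hypothesis $(H_1)$

**Theorem 4.1.** *Let $\alpha\ge3$, and let $\nu$ be a schedule with $\int_{t_0}^\infty t\nu(t)\,dt=\infty$. Then there is a divergent example with $\mu\le\nu$. If $\nu(t)=O(t^{-2})$, the example can be chosen so that*
$$\limsup_{t\to\infty}\frac{t^2f(\xi(t))}{M_\nu(t)}>0,\qquad\limsup_{t\to\infty}\frac{\|x(t)\|^2}{M_\nu(t)}>0 .$$

Both orders match the upper bounds of Theorem 3.1.

*Proof.* Replace $\nu$ by $\min\{\nu,t^{-2}\}$. The integral still diverges. Indeed, either the two functions eventually agree, or $\nu(t)\ge t^{-2}$ for arbitrarily large $t$, and each such interval $[t/2,t]$ contributes at least $3/8$. If $\nu=O(t^{-2})$, the replacement changes $M_\nu$ by a bounded factor.

Fix a large $T_0$ and put $\rho=4/\sigma_0^2$. For integers $j$ with $2^j\ge2T_0$ let $A_j=4^j\nu(2^{j+1})\le\frac14$. By monotonicity,
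$$M_\nu(t)\le C+6\sum_{6\cdot2^j\le t}A_j.$$
Assign $j$ to class $i$ if $\rho^{-i-1}<\nu(2^{j+1})\le\rho^{-i}$. Each class is a finite interval of integers. The sum of $A_j$ over an initial segment of a class is at most $2\rho$ times the last term of that segment. So the displayed bound remains true, with other constants, if we keep only the last index of each nonempty class.

Next keep only the even classes or only the odd classes. For one of the two choices, the remaining sum is at least $cM_\nu(t)$ for all $t$ in an unbounded set $\Theta$. Let $T_1<T_2<\cdots$ be the remaining numbers $2^j$. Then $T_{k+1}\ge2T_k$, and $\nu(2T_{k+1})<\nu(2T_k)/\rho$ for $k\geq1$.

Set $m_k=\frac12\nu(2T_k)$ and $m_k'=m_k/\rho$. Let $E_k$ be the largest integer power of $2$ not exceeding $T_k^2m_k/(2\rho^2)$. Let $\pi(k)$ be the largest $j\in\{1,\dots,k-1\}$ with $E_j=E_k$, or $0$ if there is none. Put $w_k=E_k/T_{\pi(k)}^2$. Lemma 2.4 gives
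$$4E_k\le T_k^2\hat w_k\le\rho E_k\le\tfrac12T_k^2m_k',\qquad T_k^2w_k^+\le E_k .$$
The numbers $E_k$ with $\pi(k)=0$ are distinct powers of $2$ less than $1$, so their sum is at most $1$.

Hence (A1)–(A3) hold, and $D(t)\ge3\sum_{6T_k\le t}E_k\ge cM_\nu(t)$ on $\Theta$. In particular $D(t)\to\infty$, and Proposition 4.1 applies. Finally, (11) gives $\mu\le\nu(2T_1)\le\nu$ on $[t_0,2T_1]$, and $\mu\le\nu(2T_{k+1})\le\nu$ on $[2T_k,2T_{k+1}]$. ∎

### 4.3 Optimality of the damping threshold and of the rates

**Theorem 4.2.** *Let $0<p\le2$ and $3\le\alpha\le3+\frac{3p}2$.*

*(i) There is a divergent example with $\mu\sim t^{-p}$.*

*(ii) If $p\le r\le2$ and $r>\frac{2\alpha}3-p$, this example can be chosen so that*
$$\limsup_{t\to\infty}t^rf(\xi(t))>0\quad(r<2),\qquad\limsup_{t\to\infty}\frac{t^2f(\xi(t))}{\log t}>0\quad(r=2).$$

*Proof.* Let $p\le r\le2$ and $\omega>0$. Take $\pi(k)=k-1$ and
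$$T_k=e^{\delta_k}T_{k-1},\qquad m_k=T_{k-1}^{-p},\qquad m_k'=e^{1/T_k}T_k^{-p},\qquad w_k=\omega T_{k-1}^{-r},\tag{16}$$
with $\delta_k=(\log T_{k-1})^{-1/4}$. For large $T_0$, the levels are correctly ordered and (A1) holds. Moreover,
$$\Gamma_k:=\log\frac{\hat w_k}{w_k^+}=(p+r)\delta_k+2\varphi(\delta_k)-\frac1{T_k},\qquad T_k^2(\hat w_k-w_k^+)\ge\omega T_k^{2-r}\Gamma_k .$$
Since $\Gamma_k$ is bounded above and $r\ge p$, (A2) holds for small $\omega$.

Suppose first that $r>\frac{2\alpha}3-p$. By (7), $\Gamma_k\ge c\delta_k$ when $T_0$ is large. Then (A3) holds, and for large $t$,
$$D(t)\ge c\int_{T_0}^{t/18}s^{1-r}\,ds .$$
Proposition 4.1 gives the bounds in (ii). Taking $r=2$, it also gives a divergent example whenever $\alpha<3+\frac{3p}2$.

Suppose now that $\alpha=3+\frac{3p}2$, and take $r=2$. The linear term of $\Gamma_k$ vanishes. Since $\alpha>3$, the cubic term in (7) is positive, and
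$$\Gamma_k\ge c\delta_k^3=c\,\delta_k(\log T_{k-1})^{-1/2}.$$
Again (A3) holds for large $T_0$, and $D(t)\ge c\sqrt{\log t}$ for large $t$. So Proposition 4.1 applies.

In both cases $\mu$ is decreasing, $\mu(T_k)=T_{k-1}^{-p}$ and $T_k/T_{k-1}\to1$. Hence $\mu\sim t^{-p}$. ∎

**Theorem 4.3.** *For every $\alpha\ge3$ and $1<p<2$, there is a divergent example with $\mu\asymp t^{-p}$ and $\limsup_{t\to\infty}t^pf(\xi(t))>0$.*

*Proof.* Use (16) with $r=p$ and a constant $\delta_k=\delta$. Lemma 2.4 gives
$$\Gamma_k\ge2(p-1)\delta+2\log\sigma_0-1,$$
which is at least $1$ for large $\delta$. Then (A1)–(A3) hold for large $T_0$ and small $\omega$, and $D(t)\ge ct^{2-p}$ for large $t$. Proposition 4.1 gives the example, and (11) gives $\mu\asymp t^{-p}$. ∎

## 5 An example on the real line

The gain of energy also occurs in dimension one, for the loss function of quantile regression.

**Theorem 5.1.** *Let $\frac\alpha3<p<\frac{2\alpha}3$ and $0<\varepsilon<\frac{3p}\alpha-1$, and let $f(x)=\max\{x,-\varepsilon x\}$ on $\mathbb R$. There are a strictly decreasing schedule $\mu\sim t^{-p}$ and a trajectory of (1) with $\limsup_{t\to\infty}t^pf(\xi(t))>0$.*

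*Proof.* Let $G=f_1$. Then $G'(y)=\min\{1,\max\{y,-\varepsilon\}\}$ and $f_\mu'(x)=G'(x/\mu)$.

For $a\ge1$, consider the periodic solution of $y''+G'(y)=0$ with $y(0)=a$ and $y'(0)=0$. Let $\Pi$ be its period, let a bar denote the mean over a period, and put $Q=\overline{y'^2}$. Its energy is $a-\frac12$. Integration by parts gives $Q=\overline{yG'(y)}$, and $yG'=G+\frac12G'^2$. Hence
$$3Q=2a-1+\overline{G'^2}.$$
Since $\overline{G'}=0$ and $(1-G')(G'+\varepsilon)\ge0$, we have $\overline{G'^2}\le\varepsilon$. So $\alpha Q/a$ is less than $p$ at $a=1$ and tends to $2\alpha/3$ as $a\to\infty$. By continuity, we can fix $a>1$ with $\alpha Q/a=p$.

Start with $m_0=1$ and a large $s_0$. Suppose that $x(s_k)=am_k$ and $\dot x(s_k)=0$. Put $\eta_k=\sqrt{m_k}/s_k$ and $\tau=(t-s_k)/\sqrt{m_k}$. Use $\mu=m_k(1-\eta_k^2\tau)$ until the next maximum $s_{k+1}$ of $x$, and set $m_{k+1}=x(s_{k+1})/a$. For bounded $\tau$, the function $y=x/m_k$ solves
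$$y''+\alpha\eta_ky'+G'(y)=O(\eta_k^2).$$
By Gronwall's inequality, it is $O(\eta_k)$-close in $C^1$ to the periodic solution. So its next maximum occurs at $\tau=\Pi+O(\eta_k)$, and the energy lost by then is $\alpha\eta_k\Pi Q+O(\eta_k^2)$. As $G'=1$ near $a$,
$$\frac{m_{k+1}}{m_k}=1-p\Pi\eta_k+O(\eta_k^2),\qquad\frac{s_{k+1}}{s_k}=1+\Pi\eta_k+O(\eta_k^2).$$

It follows that $\eta_{k+1}\le\eta_k-c\eta_k^2$, so $\sum\eta_k^2<\infty$. Hence $m_ks_k^p$ has a positive limit $C_0$. Since $\eta_k\to0$, we also have $s_k\to\infty$. Thus $\mu\sim C_0t^{-p}$, and $\mu$ is strictly decreasing with downward jumps at the times $s_k$, $k\geq1$.

Near $s_k$ we have $x>m_{k-1}$, so $f_\mu'(x)=1$ for every $\mu\le m_{k-1}$. We can therefore smooth the jumps without changing the trajectory, keeping $m_k\le\mu(s_k)\le m_{k-1}$. Then
$$f(\xi(s_k))=am_k-\mu(s_k)\sim(a-1)C_0s_k^{-p}.$$

Finally, the substitution $(x,\mu)\mapsto(\lambda^2x(t/\lambda),\lambda^2\mu(t/\lambda))$ preserves (1) and multiplies $C_0$ by $\lambda^{2+p}$. Choose $\lambda$ so that the new constant is $1$. Then extend or restrict the schedule and the trajectory to $[t_0,\infty)$. ∎

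**Example 5.1.** Let $\alpha=4$ and $f(x)=\max\{x,-x/3\}$. With $\mu(t)=t^{-2}$, every trajectory satisfies $f(x(t))=o(t^{-2})$ by Remark 3.1. By Theorem 5.1, this fails for some strictly decreasing $\mu(t)=(1+o(1))t^{-2}$. With a suitable $\varepsilon$ in place of $1/3$, the same happens for every $3<\alpha<6$. By Theorem 3.3, it cannot happen for $\alpha>6$.

## 6 Conclusions

For $\alpha\geq3$ and in general Hilbert spaces, hypothesis $(H_1)$ cannot be replaced by any weaker upper bound on the schedule, even for the Moreau envelope of a Lipschitz convex function. For schedules $\mu\sim t^{-p}$ with $0<p\le2$, stronger damping restores convergence exactly when $\alpha>3+\frac{3p}2$. The critical damping is thus $6$ at $p=2$, whereas every $\alpha>3$ suffices for $p>2$ by [13].

These are worst-case statements over classes of schedules, and they do not characterize the individual schedules that work. Our unbounded trajectories use infinitely many dimensions. We do not determine the threshold for convergence of trajectories in $\mathbb R^n$, or the exact rate at $\alpha=3+\frac{3p}2$.
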